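# Black-Box Laplace Feature Maps for Semigroup Kernels, and Learning DNF in Time $2^{\tilde O(n^{3/10})}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplace features approximate a semigroup kernel on $\mathbb{R}^d_+$ by sampling from its inverse Laplace transform, which is known for only a few kernels. We ask how many evaluations of an arbitrary semigroup kernel are needed to produce such features with a uniform error guarantee. Approximate inclusion–exclusion gives $\exp(\tilde O(d^{1/2}))$, and the exponent $1/2$ is optimal if the evaluation points are fixed in advance. We show that $\exp(\tilde O(d^{3/10}))$ adaptively chosen evaluations suffice, assuming only that the kernel is nearly constant on a polynomially small box at the origin. The proof rests on a new form of inclusion–exclusion in which events that have become likely are postponed. The same tool learns polynomial-size DNF formulas from random examples, under any distribution, in time $2^{\tilde O(n^{3/10})}$. To our knowledge, this is the first improvement in the exponent of the $2^{\tilde O(n^{1/3})}$ bound of Klivans and Servedio from 2001.

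## 1. Introduction

Kernel methods become cheap on large datasets once the kernel $k$ is replaced by an explicit map $\hat\Psi$ into $\mathbb{R}^s$ with $k(\mathbf x,\mathbf z)\approx\langle\hat\Psi(\mathbf x),\hat\Psi(\mathbf z)\rangle$. Since the work of Rahimi and Recht [16], the usual way to find such a map has been to write the kernel as an integral and sample from it. For histograms and other non-negative data, a natural class consists of the *semigroup kernels* $k(\mathbf x,\mathbf z)=\phi(\mathbf x+\mathbf z)$. Their integral representation is classical.

**Theorem 1** (Berg et al. [3]). *Let $\phi$ be bounded and continuous on $\mathbb{R}^d_+$, with $\phi(0)=1$. Then $\phi(\mathbf x+\mathbf z)$ is a positive definite kernel exactly when $\phi(\sigma)=\mathbb{E}_{\mathbf w\sim p}\,e^{-\sigma^T\mathbf w}$ for a probability measure $p$ on $\mathbb{R}^d_+$.*

Yang, Sindhwani, Fan, Avron and Mahoney [24] used this to define *random Laplace features*,

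$$\hat\Psi(\mathbf x)=\tfrac1{\sqrt s}\big[e^{-\mathbf x^T\mathbf w_1},\dots,e^{-\mathbf x^T\mathbf w_s}\big],\tag{1}$$

with nodes $\mathbf w_j$ drawn from $p$, and proved that they converge uniformly. Their algorithm begins by inverting the Laplace transform. They do this for two product kernels and propose broader families as future work. Quadrature constructions [22] also require knowledge of $p$.

A user who designs a semigroup kernel can usually evaluate it, but may know nothing about $p$. How many evaluations does it take to find nodes for which (1) is accurate on every pair of inputs?

A value of $\phi$ is the probability that none of a collection of events occurs, so this is a question about inclusion–exclusion. Linial and Nisan [15] and Kahn et al. [11] showed that intersections of $\tilde O(\sqrt n)$ out of $n$ events approximately determine the probability of their union, and that about $\sqrt n$ are necessary. This leads to $\exp(\tilde O(\sqrt d))$ evaluations.

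Our contributions are the following. Table 1 summarizes them.

- We construct $O(d/\epsilon^2)$ Laplace features with uniform error $\epsilon$ from $\exp(\tilde O(d^{3/10}))$ kernel evaluations. For histograms with at most $a$ occupied bins, $\exp(\tilde O(a^{3/7}))$ evaluations suffice. In contrast, any fixed set of evaluation points that works for all inputs has size $\exp(\Omega(\sqrt d))$.
- We prove a structure theorem for arbitrary distributions on the Boolean cube. After a few counting tests, a conjunction of $a$ variables is approximated by a polynomial of degree $\tilde O(a^{3/7})$. The tests come from a list of size $\exp(\tilde O(a^{3/7}))$ that depends only on the distribution.
- We deduce a faster algorithm for PAC learning DNF, and better query bounds for coverage functions and for agnostic learning of conjunctions.

| Problem | Resource | Earlier bound | This paper |
|---|---|---|---|
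| Laplace features, all inputs | kernel evaluations | $d^{1/2}$, from [11, 15] | $d^{3/10}$ |
| Laplace features, $a$ occupied bins | kernel evaluations | $a^{1/2}$, from [11, 15] | $a^{3/7}$ |
| Coverage functions within $1\pm\epsilon$ | value queries | $n^{1/2}$, from [11, 15] | $n^{3/10}$ |
| Agnostic learning of conjunctions | statistical queries | $n^{1/3}$ [8] | $n^{3/10}$ |
| PAC learning polynomial-size DNF | running time | $n^{1/3}$ [14] | $n^{3/10}$ |

Table 1. Logarithm of the cost, up to polylogarithmic factors.

The closest earlier result is that of Diakonikolas, Kane and Ren [8]. They combine tests of Hamming weight with polynomial regression to learn disjunctions agnostically in time $2^{\tilde O(n^{1/3})}$. Our trimming step (Lemma 10) is a version of their idea and of the disjointness protocol of Babai, Frankl and Simon [1]. Describing a large set through a small fingerprint is the container method, which goes back to Kleitman and Winston [13].

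Bottesch, Gavinsky and Klauck [6] give a quantum protocol with exponent $1/4$ for disjointness under product distributions at constant error. That does not suffice here. We need polynomially small error, pointwise error bounds, and tests that can be computed from kernel values or from a sample. The new ingredients are containers built from conditional marginals, and the expansion that uses them.

## 2. Semigroup Kernels as Random Sets

Identify a subset $\omega\subseteq[n]$ with its indicator vector. For $A,T\subseteq[n]$ write

$$M_A(\omega)=\mathbf 1[\omega\cap A=\emptyset],\qquad \omega_T=\prod_{i\in T}\omega_i .$$

Throughout, $n\ge2$, $0<\epsilon\le1/2$, and $\tilde O(X)$ means $X\log^{O(1)}(n/\epsilon)$ with absolute constants.

Fix a resolution $q\ge1$ and let $n=d(q+2)$. Identify $[n]$ with the pairs $(i,l)$, where $i\in[d]$ and $-q\le l\le1$. Draw $\mathbf w\sim p$, and put each $(i,l)$ into $\omega$ independently with probability $1-e^{-2^lw_i}$. Let $\mu$ be the law of $\omega$. Then

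$$\mathbb{E}_\mu M_A=\phi(\sigma(A))=k(\sigma(A),0),\qquad \sigma(A)_i=\sum_{l:(i,l)\in A}2^l.\tag{2}$$

The task is to learn all $2^n$ numbers $\mathbb{E}_\mu M_A$ from few of them.

Every function on the cube has a unique expansion $F=\sum_Sc_SM_S$. Its *weight* is $\|F\|=\sum_S|c_S|$. Weight is submultiplicative and bounds $\max|F|$. The degree of $F$ is the largest $|S|$ with $c_S\ne0$.

**Definition 2** (Dictionary). *A $K$-dictionary is a set of at most $e^K$ functions of weight at most one. It certifies $A$ under a distribution $\nu$, to accuracy $\epsilon$, if there are functions $f,g$ with*

$$|M_A-f|\le g\ \text{ on the whole cube},\qquad \mathbb{E}_\nu g\le\epsilon,$$

*each of which is a linear combination of dictionary elements with coefficients of total absolute value at most $e^K$.*

Because the inequality holds everywhere, it applies to the unknown $\mu$ as well as to a guess $\nu$. Algorithm 1 improves its guess until the dictionary of that guess cannot distinguish it from $\mu$.

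---

**Algorithm 1** Black-Box Laplace Features

**Require:** Evaluations of $k$, resolution $q$, accuracy $\epsilon$. Put $\epsilon'=\epsilon/10$.
**Ensure:** A feature map of the form (1).

1. Let $\nu$ be uniform on the cube.
2. Build a $K$-dictionary that certifies every $A$ under $\nu$ to accuracy $\epsilon'$. Put $\tau=\epsilon'e^{-K}/10$.
3. Using (2), estimate $\mathbb{E}_\mu F$ within $2\tau$ for each $F$ in the dictionary.
4. If some estimate differs from $\mathbb{E}_\nu F$ by more than $3\tau$, multiply $\nu$ by $e^{\pm\tau F/2}$ in the direction of the estimate, normalize, and return to step 2.
5. Find $s=O(d/\epsilon^2)$ nodes such that $\phi_s(\sigma)=\frac1s\sum_je^{-\sigma^T\mathbf w_j}$ satisfies $\phi_s(2^{-q}\mathbf 1)\ge1-2\epsilon'$ and $|\phi_s(\sigma(A))-\mathbb{E}_\nu M_A|\le4\epsilon'$ for all $A$. Return (1).

---

Only step 3 evaluates the kernel. Steps 2 and 5 use exhaustive search, and we do not bound their running time.

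## 3. Uniform Convergence of Black-Box Laplace Features

This section states the guarantees. All proofs are in Appendix A.

**Theorem 3.** *Let $k$ be a semigroup kernel as in Theorem 1, with $\phi(2^{-q}\mathbf 1)\ge1-\epsilon/10$, and let $n=d(q+2)$. Algorithm 1 makes $\exp(\tilde O(n^{3/10}))$ evaluations, each needed only to additive accuracy $\exp(-\tilde O(n^{3/10}))$. Its $O(d/\epsilon^2)$ features satisfy*

$$\sup_{\mathbf x,\mathbf z\in[0,1]^d}\big|k(\mathbf x,\mathbf z)-\langle\hat\Psi(\mathbf x),\hat\Psi(\mathbf z)\rangle\big|\le\epsilon .$$

*If this is required only for inputs with at most $a$ non-zero coordinates, then $n^{3/10}$ can be replaced by $(aq)^{3/7}$.*

The hypothesis only fixes a length scale, and one evaluation checks it. If $\mathbb{E}w_i\le W$ for all $i$, it holds with $q=O(\log(2+dW/\epsilon))$. It also holds with logarithmic $q$ for the Exponential-Semigroup kernel $e^{-\beta\sum_j\sqrt{x_j+z_j}}$ of [24], whose measure has no mean. The coordinates of $\mathbf w$ may be dependent in any way.

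Adaptivity is necessary.

**Theorem 4.** *Suppose a deterministic algorithm fixes its evaluation points in advance and approximates every semigroup kernel within $1/20$ on $[0,1]^d\times[0,1]^d$. Then it makes $\exp(\Omega(\sqrt d))$ evaluations. This holds even with exact evaluations, and under the hypothesis of Theorem 3 with $q=\lceil\log_2(2000d^2)\rceil$.*

Theorem 3 follows from the next three statements. The first is the multiplicative weights argument, as in [10].

**Lemma 5.** *Let $\mathcal A$ be a family of subsets of $[n]$. Suppose every distribution has a $K$-dictionary that certifies all of $\mathcal A$ to accuracy $\epsilon$. Then steps 1–4, run with $\epsilon'=\epsilon$, find $\nu$ with $|\mathbb{E}_\nu M_A-\mathbb{E}_\mu M_A|\le3\epsilon$ for all $A\in\mathcal A$. They use $e^{O(K)}(n/\epsilon)^{O(1)}$ values $\mathbb{E}_\mu M_S$, each to accuracy $\tau$. Here $\mu$ is any distribution on the cube.*

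The second is the core of the paper. A *window* consists of sets $B,U_1,\dots,U_J\subseteq[n]$ and numbers $b_1,\dots,b_J\ge0$, where $J=\lceil\log_2n\rceil+1$. Its *region* is

$$Z=\{\omega:\ |\omega\cap U_j|\le10b_j\text{ for all }j\}.$$

**Theorem 6.** *Let $1\le a\le n$. For every distribution $\nu$ on the cube there is a list of $\exp(\tilde O(a^{3/7}))$ windows with the following property. For each $A$ with $|A|\le a$, there are a listed window with $B\subseteq A$ and polynomials $\Pi,\Delta$, of degree $\tilde O(a^{3/7})$ and weight $\exp(\tilde O(a^{3/7}))$, such that*

1. *$\nu\{\omega:\ \omega\cap B=\emptyset\text{ and }|\omega\cap U_j|>b_j\text{ for some }j\}\le\epsilon$;*
2. *$|M_A-\Pi|\le\Delta$ on the whole cube;*
3. *$\mathbb{E}_\nu[\mathbf 1_Z\Delta]\le\epsilon$.*

*If $\nu$ is given as a weighted sample, the list can be computed in time $\exp(\tilde O(a^{3/7}))$ times a polynomial in the input length.*

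The idea is as follows. Truncated inclusion–exclusion fails when the occurrence of some events $T$ makes many others likely. We expand only in events that are still unlikely given $T$, and postpone the rest. If few events of $A$ are postponed, a low-degree polynomial handles them at the end. If many are postponed, then $T$ is a short description of a small set containing a large part of $A$. We record $T$ and treat that part of $A$ inside a smaller universe.

**Lemma 7.** *Every distribution has an $\tilde O(a^{3/7})$-dictionary that certifies all sets of size at most $a$ to accuracy $\epsilon$. It also has an $\tilde O(n^{3/10})$-dictionary that certifies all sets to accuracy $\epsilon$.*

## 4. Consequences for Learning

### 4.1. Coverage Functions and Conjunctions

A coverage function assigns to $A\subseteq[n]$ the measure of $\bigcup_{i\in A}E_i$, for fixed sets $E_i$ of finite measure. Badanidiyuru et al. [2] showed that such functions have accurate sketches of polynomial size, which polynomially many value queries cannot find.

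**Corollary 8.** *A coverage function can be learned within a factor $1\pm\epsilon$ on every set from $\exp(\tilde O(n^{3/10}))$ value queries. Under any distribution of labelled examples, a conjunction with error within $\epsilon$ of the best one can be found from $\exp(\tilde O(n^{3/10}))$ statistical queries of tolerance $\exp(-\tilde O(n^{3/10}))$.*

These are query bounds, whereas the bound in [8] also covers running time.

### 4.2. DNF Formulas

Klivans and Servedio [14] learn DNF by writing it as a polynomial threshold function. Razborov and Sherstov [18] showed that polynomial-size DNF has sign-rank $2^{\Omega(n^{1/3})}$. So no representation by halfspaces in a fixed feature space can improve the exponent $1/3$. The windows of Theorem 6 depend on the distribution, and this obstruction does not apply to them.

**Theorem 9.** *DNF formulas with $t$ terms in $n$ variables are PAC learnable from random examples, under every distribution, with error $\alpha$ and confidence $1-\delta$, in time*

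$$\exp\!\big(n^{3/10}\log^{O(1)}(nt)\big)\cdot\mathrm{poly}\big(1/\alpha,\log(1/\delta)\big).$$

## 5. Conclusions

Laplace features can be obtained without knowing the inverse Laplace transform, from far fewer evaluations than any fixed design requires. The results are asymptotic, and we make no claim about practical performance. It would be useful to bound the running time of Algorithm 1 by its number of evaluations.

We do not prove that $3/10$ is optimal. Bringing the exponent in Lemma 7 down to $o(1)$ looks difficult. By Lindsey's lemma, a $K$-dictionary bounds the correlation between a union of $n$ rectangles and the $m$-bit inner product function by $\epsilon+e^{O(K)}2^{-m/2}$. An exponent $o(1)$ would therefore give a superlogarithmic lower bound for Arthur–Merlin communication, a long-standing goal.

## A. Technical Details

### A.1. Proof of Theorem 3

By Lemmas 5 and 7, steps 1–4 use the stated number of evaluations and end with $|\mathbb{E}_\nu M_A-\phi(\sigma(A))|\le3\epsilon'$ for all $A$.

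Step 5 has a solution. For $u\ge0$ we have $e^{-u}=\int_0^\infty\mathbf 1[u\le v]e^{-v}dv$. So for independent nodes drawn from $p$, the quantity $\sup_\sigma|\phi_s-\phi|$ is at most the largest empirical deviation over halfspaces. Halfspaces have VC dimension $d+1$, so this deviation has expectation $O(\sqrt{d/s})$ [23]. Hence some $O(d/\epsilon^2)$ nodes give $\sup|\phi_s-\phi|\le\epsilon'/2$. They satisfy the finitely many conditions of step 5 strictly, so a search over rational nodes terminates.

Now let $\sigma=\mathbf x+\mathbf z\in[0,2]^d$. Rounding each coordinate down to a multiple of $2^{-q}$ gives a point $\sigma(A)$. We have

$$0\le\phi(\sigma(A))-\phi(\sigma)\le\mathbb{E}\big[1-e^{-2^{-q}\mathbf 1^T\mathbf w}\big]\le\epsilon',$$

and the same bound holds for $\phi_s$ with $2\epsilon'$. Therefore $|\phi(\sigma)-\phi_s(\sigma)|\le\epsilon'+3\epsilon'+4\epsilon'+2\epsilon'=\epsilon$.

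For inputs with at most $a$ non-zero coordinates, $|A|\le2a(q+2)$. Restrict steps 2 and 5 to such sets and use the first part of Lemma 7. ∎

### A.2. Proof of Theorem 4

We use the following known fact [17, 21]: a real matrix within $1/10$, entrywise, of $(\mathbf 1[A\cap S=\emptyset])_{A,S\subseteq[d]}$ has rank $\exp(\Omega(\sqrt d))$.

Consider measures on $\mathcal W=\{0,10d\}^d$. They satisfy $\phi(2^{-q}\mathbf 1)\ge1-10d^22^{-q}\ge1-1/200$. Suppose the algorithm evaluates $\phi$ at $\sigma_1,\dots,\sigma_N$. Let $\mathcal V$ be the span, on $\mathcal W$, of the constant function and the functions $e^{-\sigma_j^T\mathbf w}$.

A signed measure of norm one that annihilates $\mathcal V$ has the form $(p_+-p_-)/2$, where $p_\pm$ are probability measures that give the algorithm identical answers. Their Laplace transforms therefore differ by at most $1/10$ on $[0,1]^d$. By duality, each function $e^{-\mathbf x^T\mathbf w}$ with $\mathbf x\in[0,1]^d$ is uniformly within $1/20$ of $\mathcal V$.

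For $\mathbf x=\mathbf 1_A/d$ and $\mathbf w=10d\,\mathbf 1_S$, this function equals $e^{-10|A\cap S|}$. So the disjointness matrix is within $1/20+e^{-10}<1/10$ of a matrix of rank at most $N+1$. ∎

### A.3. Proof of Lemma 5

A function $F$ of weight at most one is the expectation of a random function of the form $\pm M_S$ or $0$. By Hoeffding's inequality and a union bound over the cube, some average of $O(n/\tau^2)$ such functions is uniformly within $\tau$ of $F$. Querying them gives $\mathbb{E}_\mu F$ within $2\tau$.

At an update with exponent $\lambda=\pm\tau/2$, we have $\lambda(\mathbb{E}_\mu F-\mathbb{E}_\nu F)>\tau^2/2$. By Hoeffding's lemma, $\mathrm{KL}(\mu\|\nu)$ changes by

$$-\lambda\mathbb{E}_\mu F+\ln\mathbb{E}_\nu e^{\lambda F}\le-\lambda(\mathbb{E}_\mu F-\mathbb{E}_\nu F)+\lambda^2/2\le-3\tau^2/8 .$$

It starts at no more than $n\ln2$, so there are $O(n/\tau^2)$ updates.

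At termination, $|\mathbb{E}_\mu F-\mathbb{E}_\nu F|\le5\tau$ on the dictionary. For the functions $f,g$ certifying $A$, the expectations under $\mu$ and $\nu$ then differ by at most $5\tau e^K=\epsilon/2$. Hence

$$|\mathbb{E}_\mu M_A-\mathbb{E}_\nu M_A|\le\mathbb{E}_\mu g+\mathbb{E}_\nu g+\epsilon/2\le3\epsilon .\qquad∎$$

### A.4. Proof of Theorem 6

**Lemma 10** (Trimming). *Fix a distribution $\nu$, a set $V\subseteq[n]$, and numbers $D\ge1$ and $0<\eta<1$. There is a deterministic procedure that, on input $A\subseteq V$, returns sets $B\subseteq A\subseteq U\subseteq V$ with*

$$\nu\{\omega:\ \omega\cap B=\emptyset,\ |\omega\cap U|>|V|/D\}\le\eta .$$

*It accesses $A$ through at most $\lceil2D\ln(1/\eta)\rceil$ questions of the form "what is the least element of $A\cap H$, if there is one?"*

*Proof.* Start with $B=\emptyset$ and $U=V$, and let $E$ be the displayed event. While $\nu(E)>\eta$, ask about

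$$H=\{i\in U:\ \nu(i\in\omega\mid E)\ge1/(2D)\}.$$

If the answer is an element, add it to $B$. This multiplies $\nu(E)$ by at most $1-1/(2D)$.

Otherwise replace $U$ by $U\setminus H$. Conditional on the old event $E$, the new count $|\omega\cap U|$ has mean at most $|V|/(2D)$. The new event is contained in the old one, so by Markov's inequality $\nu(E)$ is multiplied by at most $1/2\le1-1/(2D)$. ∎

Set

$$D=\lceil a^{3/7}\rceil,\qquad h=D^2,\qquad\Lambda=\lceil40a/D\rceil,\qquad\eta=\frac{\epsilon}{3J},$$

$$r=\lceil\sqrt\Lambda\,\ln(2/\eta)\rceil,\qquad\theta=4r/\Lambda,\qquad\rho=1-e^{-\theta}.$$

Note that $\sqrt\Lambda=O(a^{2/7})$ and $\rho\Lambda\le4r$. For $P\subseteq[n]$ put

$$G_P(\omega)=\prod_{i\in P}(1-\rho\omega_i)=e^{-\theta|\omega\cap P|}.$$

We use one elementary bound on weights. A univariate polynomial of degree $g\ge1$ that is bounded by $2$ on $[0,1]$ or on $[1,2]$ has coefficients of total size $e^{O(g)}$, as its Chebyshev expansion shows. The function $|\omega\cap P|$ has weight at most $2n$. So their composition has weight $e^{O(g\log n)}$.

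**Step 1: damping.** Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and let

$$Q(u)=\frac{\mathsf T_r(1+2(1-u)/\Lambda)}{\mathsf T_r(1+2/\Lambda)}.$$

Then $Q(0)=1$. The denominator is at least $\frac12(1+2/\sqrt\Lambda)^r\ge\frac12e^{r/\sqrt\Lambda}\ge1/\eta$. The numerator has absolute value at most $1$ for $1\le u\le\Lambda+1$, and at most $(4u/\Lambda)^r\le e^{\theta u}$ for larger $u$. Therefore, on the whole cube,

$$\big|M_A-Q(|\omega\cap A|)\,G_A\big|\le\eta.\tag{3}$$

Let $\Gamma=e^{O(r\log n)}$, with $\Gamma\ge1$, bound the weight of $Q(|\omega\cap A|)$ for every $A$. Set

$$\kappa=\lceil4e^2J^2r+\ln(\Gamma/\eta)\rceil=\tilde O(\sqrt\Lambda).$$

**Step 2: the window.** Let $\mathcal M=\{2h,4h,\dots,2^Jh\}$ and $V_1=[n]$. For $j=1,\dots,J$ do the following.

Apply Lemma 10, with parameters $\nu,V_j,D,\eta$, to $A\cap V_j$. Call the result $B_j,U_j$, and put $b_j=|V_j|/D$. Define

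$$p_j(T)=\nu\{\omega:\ T\subseteq\omega,\ \ |\omega\cap U_l|\le10b_l\text{ for all }l\le j\}.$$

For $|T|<\kappa$ and $m\in\mathcal M$, define the *container*

$$C_j(T,m)=\Big\{i\in U_j\setminus T:\ p_j(T\cup\{i\})>\frac\Lambda m\,p_j(T)\Big\}.$$

Since $\sum_{i\in U_j\setminus T}p_j(T\cup\{i\})\le10b_j\,p_j(T)$, we have

$$|C_j(T,m)|\le10b_jm/\Lambda.\tag{4}$$

If $p_j(T)=0$, the container is empty.

Start with $V_{j+1}=\emptyset$. While some $C_j(T,m)$ contains more than $m/2$ elements of $A\setminus V_{j+1}$, add that whole container to $V_{j+1}$. Each addition covers more than $m/2\ge h$ new elements of $A$. So there are at most $a/h$ additions, and the values of $m$ used sum to at most $2a$. By (4),

$$V_{j+1}\subseteq U_j\subseteq V_j,\qquad|V_{j+1}|\le20ab_j/\Lambda\le|V_j|/2.$$

After $J$ rounds, $V_{J+1}$ is empty. The sets $R_j=A\cap(V_j\setminus V_{j+1})$ therefore partition $A$, and $R_j\subseteq U_j$. The stopping rule gives

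$$|R_j\cap C_j(T,m)|\le m/2\qquad\text{for all }|T|<\kappa,\ m\in\mathcal M.\tag{5}$$

Take the window formed by $B=\bigcup_jB_j$ and the pairs $(U_j,b_j)$. Property 1 holds because $J\eta\le\epsilon$.

Given $\nu$, this window is determined by the answers in Lemma 10 and the chosen pairs $(T,m)$. That record has

$$J\big(\tilde O(D)+(a/h)\,\tilde O(\kappa)\big)=\tilde O\big(a^{3/7}+a^{1/7}a^{2/7}\big)=\tilde O(a^{3/7})$$

bits. Our list contains the windows of all possible records. Turning a record into a window requires only polynomially many probabilities under $\nu$, and no knowledge of $A$. This proves the claims about the size of the list and its computation.

**Step 3: inclusion–exclusion with postponement.** We expand $G_A$ along a tree. There are $J^2$ *stages* $(j,m)$, ordered by increasing $j$ and, for each $j$, by decreasing $m\in\mathcal M$.

A node has a stage, a set $T$ of expanded elements, and a disjoint set $P\subseteq A$ of pending elements. It represents the term $(-\rho)^{|T|}\omega_TG_P$. At stage $(j,m)$ we maintain

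$$|P\cap R_j|\le m,\qquad|P\cap R_l|\le h\quad\text{for }l<j.\tag{6}$$

The root has $T=\emptyset$, $P=A$ and stage $(1,2^Jh)$. It satisfies (6) since $2^Jh\ge n$.

A node with $|T|=\kappa$ is a *cut* leaf. At any other node of stage $(j,m)$, list the elements of $(P\cap R_j)\setminus C_j(T,m)$ as $i_1<\dots<i_v$. Let $P_0$ be the rest of $P$. Telescoping gives

$$G_P=G_{P_0}-\rho\sum_{u=1}^v\omega_{i_u}\,G_{P_0\cup\{i_1,\dots,i_{u-1}\}}.\tag{7}$$

The children of the node are the terms of (7):

- For each $u$, the child $(T\cup\{i_u\},\ P_0\cup\{i_1,\dots,i_{u-1}\})$ stays in the same stage.
- The child $(T,P_0)$ moves to the next stage.

Pending sets only shrink, and (5) gives $|P_0\cap R_j|\le m/2$. So (6) is preserved. A child that leaves the last stage is a *finished* leaf, and it has $|P|\le Jh$.

The tree has at most $Y=(n+1)^{\kappa+J^2}$ leaves, and their terms sum to $G_A$. Since $0\le G_P\le1$,

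$$\Big|G_A-\sum_{\text{finished}}(-\rho)^{|T|}\omega_TG_P\Big|\le\Xi,\qquad\Xi=\rho^\kappa\sum_{\text{cut}}\omega_T.\tag{8}$$

**Step 4: the remainder.** We claim that

$$\mathbb{E}_\nu[\mathbf 1_Z\Xi]=\rho^\kappa\sum_{\text{cut}}p_J(T)\le e^{-\kappa}.\tag{9}$$

Number the stages by $y=1,\dots,J^2$, with size parameters $m_y$. Fix integers $\kappa_y\ge0$ that sum to $\kappa$. Consider the cut leaves whose path adds $\kappa_y$ elements to $T$ during stage $y$.

First we bound their probabilities. An element $i$ added at stage $(j,m)$ lies in $U_j\setminus T$ and outside $C_j(T,m)$. Thus $p_j(T\cup\{i\})\le(\Lambda/m)\,p_j(T)$. Also $p_{j+1}(T)\le p_j(T)$ and $p_1(\emptyset)\le1$. Following the path gives

$$p_J(T)\le\prod_y(\Lambda/m_y)^{\kappa_y}.$$

Next we count these leaves. Fix the node at which a path enters stage $(j,m)$. All elements added during that stage belong to that node's set $P\cap R_j$, which has size at most $m$.

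Distinct descendants of this node within the stage have distinct sets of added elements. This is clear if one is an ancestor of the other. Otherwise their paths separate through elements $i_u$ and $i_{u'}$ with $u<u'$. The second path has added $i_{u'}$. The first can never add it, because it is no longer pending.

Each node has at most one child in the next stage. So the number of leaves under consideration is at most $\prod_y\binom{m_y}{\kappa_y}\le\prod_ym_y^{\kappa_y}/\kappa_y!$.

Summing over $(\kappa_y)$ by the multinomial theorem,

$$\rho^\kappa\sum_{\text{cut}}p_J(T)\le\sum_{(\kappa_y)}\prod_y\frac{(\rho\Lambda)^{\kappa_y}}{\kappa_y!}=\frac{(J^2\rho\Lambda)^\kappa}{\kappa!}\le\Big(\frac{4eJ^2r}{\kappa}\Big)^\kappa\le e^{-\kappa}.$$

This proves (9).

**Step 5: the polynomials.** For $b>0$ and $0<\delta\le1/2$, the function $e^{-u}$ is within $\delta$ on $[0,b]$ of a polynomial of degree $O(\sqrt{b\log(1/\delta)}+\log(1/\delta))$ [20, Theorem 4.1].

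Take $\delta=\eta/(\Gamma Y)$. Then $\log(1/\delta)=\tilde O(\sqrt\Lambda)$, while $\theta=\tilde O(1/\sqrt\Lambda)$. We obtain a polynomial $L(u)$ within $\delta$ of $e^{-\theta u}$ on $[0,Jh]$, of degree

$$O\big(\sqrt{\theta Jh\log(1/\delta)}+\log(1/\delta)\big)=\tilde O(\sqrt h+\sqrt\Lambda)=\tilde O(a^{3/7}).$$

Define

$$\Pi=Q(|\omega\cap A|)\sum_{\text{finished}}(-\rho)^{|T|}\,\omega_T\,L(|\omega\cap P|),\qquad\Delta=2\eta+\Gamma\,\Xi .$$

Both have the required degree. They have the required weight by the elementary bound above and $\|\omega_T\|\le2^\kappa$.

By (3) and (8), $|M_A-\Pi|\le\eta+\Gamma(\Xi+Y\delta)=\Delta$, which is property 2. By (9), $\mathbb{E}_\nu[\mathbf 1_Z\Delta]\le2\eta+\Gamma e^{-\kappa}\le3\eta\le\epsilon$, which is property 3. ∎

### A.5. Proof of Lemma 7

**Small sets.** Apply Theorem 6 with accuracy $\epsilon/4$. Let $W\ge1$ be its bound on weights, and put $\delta=\epsilon/(4JW)$.

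We replace each counting test by a function of small weight. Choose $S\subseteq U_j$ by keeping each element independently with probability $\min\{1,1/(4b_j)\}$, read as $1$ when $b_j=0$. The event $M_S(\omega)=1$ has probability at least $3/4$ if $|\omega\cap U_j|\le b_j$. It has probability at most $1/4$ if $|\omega\cap U_j|>10b_j$.

Let $\psi_j(\omega)\in[0,1]$ be the expected majority of $v$ independent copies of $M_S(\omega)$, for a suitable odd $v=O(\log(1/\delta))$. Then $\psi_j\ge1-\delta$ in the first case and $\psi_j\le\delta$ in the second. Expanding the majority as a sum of products of factors $M_S$ and $1-M_S$ gives $\|\psi_j\|\le3^v$.

Put $\psi=\prod_j\psi_j$ and

$$f=M_B\psi\,\Pi,\qquad g=M_B(1-\psi)+M_B\psi\,\Delta .$$

Since $B\subseteq A$, we have $M_A-f=M_A(1-\psi)+M_B\psi(M_A-\Pi)$. Hence $|M_A-f|\le g$ everywhere. Outside $Z$ we have $\psi\le\delta$, so properties 1 and 3 give

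$$\mathbb{E}_\nu g\le(\epsilon/4+J\delta)+(\epsilon/4+\delta W)\le\epsilon .$$

For each listed window, the dictionary contains $M_B$ and the functions $3^{-vJ}M_B\psi M_S$ with $|S|$ at most the degree bound. This is an $\tilde O(a^{3/7})$-dictionary.

**All sets.** Let $a=n^{7/10}$, so that $a^{3/7}=n/a=n^{3/10}$. Let $\mathcal A$ be any nonempty family of sets, and let $\pi$ be uniform on it. We construct a dictionary that certifies at least half of $\mathcal A$. Repeating this $n+1$ times on the remaining sets, and taking the union, certifies all sets.

Use Lemma 10 with the roles reversed. The distribution is $\pi$, the input is $\omega$, and the parameters are $V=[n]$, $D=n/a$ and $\eta=\epsilon/4$. The answer sequences partition the cube into $\exp(\tilde O(n^{3/10}))$ cells.

Each cell $c$ has sets with $B_c\subseteq\omega\subseteq U_c$ for all $\omega\in c$. By the form of the questions, its indicator is $\mathbf 1_c=\omega_{B_c}M_{S_c}$ for some set $S_c$. So $\|\mathbf 1_c\|\le2^{|B_c|}=\exp(\tilde O(n^{3/10}))$.

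Call $c$ *bad* for $A$ if $A\cap B_c=\emptyset$ and $|A\cap U_c|>a$. Each cell is bad for at most an $\epsilon/4$ fraction of $\mathcal A$. By Markov's inequality, for at least half of the sets $A\in\mathcal A$, the bad cells have total $\nu$-measure at most $\epsilon/2$. For such $A$, define $f$ and $g$ cell by cell.

- If $A\cap B_c\ne\emptyset$, then $M_A=0$ on $c$. Take $f=g=0$.
- If $c$ is bad, take $f=0$ and $g=1$.
- Otherwise $M_A=M_{A\cap U_c}$ on $c$, and $|A\cap U_c|\le a$. Take $f,g$ from the first part, for $\nu(\cdot\mid c)$ and accuracy $\epsilon/2$. If $\nu(c)=0$, use any distribution instead.

Then $|M_A-f|\le g$ everywhere and $\mathbb{E}_\nu g\le\epsilon$. The dictionary consists of the functions $\mathbf 1_c$ and their products with the dictionaries of the cells, each divided by $2^{|B_c|}$. ∎

### A.6. Proof of Corollary 8

Let $v$ be a coverage function, with elements ordered so that $v(\{1\})\le\dots\le v(\{n\})$. Fix $j$ with $v([j])>0$. For $A\subseteq[j]$ we have $v(A)/v([j])=1-\mathbb{E}_\mu M_A$, where $\omega$ lists the sets containing a random point of $E_1\cup\dots\cup E_j$. Lemmas 5 and 7 learn these values within $\epsilon/n$. If $j=\max A$, then $v(A)\ge v(\{j\})\ge v([j])/n$, so the relative error is at most $\epsilon$. Do this for every $j$. When $v([j])=0$, all the relevant values are zero.

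For agnostic learning, let $\omega$ be the set of literals falsified by a labelled example, including the two literals of the label. Each $\mathbb{E}_\mu M_S$ is a statistical query. The error of any conjunction is a signed sum of three such numbers. Learn them all within $\epsilon/6$, and return the conjunction of least estimated error. ∎

### A.7. Proof of Theorem 9

Encode an example by the set $\omega\subseteq[2n]$ of literals it falsifies. A term is then a function $M_A$, and the label $y\in\{0,1\}$ is the OR of $t$ such functions. Let $a=(2n)^{7/10}$. In this proof, $\tilde O$ hides powers of $\log(nt)$. Draw $N$ examples, with $N$ chosen below.

**Short terms.** Suppose that, on a subset $X$ of the sample, the label is an OR of at most $t$ terms of size at most $a$. Let $\nu$ be any distribution on $X$, and let $\beta=\nu(y=1)$.

If $\beta\ge\frac12+\frac1{4t}$, then $M_\emptyset$ has error at most $\frac12-\frac1{4t}$. Otherwise some term, or the zero function if $\beta=0$, has error at most $\beta(1-1/t)\le\frac12-\frac1{4t}$.

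Compute the list of Theorem 6 with $\epsilon=1/(16t)$. For each window, use linear programming to minimize $\mathbb{E}_\nu|M_B\mathbf 1_Z\Pi-y|$ over all polynomials $\Pi$ of the permitted degree. For every term of size at most $a$, properties 1–3 give a window and a polynomial with

$$\mathbb{E}_\nu|M_A-M_B\mathbf 1_Z\Pi|\le\mathbb{E}_\nu[M_B(1-\mathbf 1_Z)]+\mathbb{E}_\nu[\mathbf 1_Z\Delta]\le2\epsilon .$$

The zero function is also available. So the best function $f$ found has $\mathbb{E}_\nu|f-y|\le\frac12-\frac1{8t}$.

As in [12], for $u$ uniform in $(0,1]$, the classifier $\mathbf 1[f\ge u]$ has expected error at most $\mathbb{E}_\nu|f-y|$. Choosing the best threshold gives a weak learner with advantage $1/(8t)$ under every $\nu$. Boosting [9] then produces a majority of $O(t^2\log N)$ such classifiers that is correct on all of $X$. Call this procedure FIT. On any input we stop it after that many rounds and check its output. It runs in time $\exp(\tilde O(n^{3/10}))\,\mathrm{poly}(N)$.

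**Removing long terms.** This step combines arguments of Bshouty [7], Blum [4] and Rivest [19]. Let $\ell=\lceil(2n/a)\ln t\rceil+1$. We claim that every nonempty set $X$ of examples has a set $T$, with $|T|\le\ell$, such that $X_T=\{\omega\in X:T\subseteq\omega\}$ is nonempty and FIT succeeds on it.

Start with $T=\emptyset$, and let $F$ denote the union of the members of $X_T$. On $X_T$, terms that meet $T$ vanish, and every other term $A$ can be replaced by $A\cap F$. Call such a surviving term *long* if $|A\cap F|>a$.

If long terms exist, some $i\in F\setminus T$ lies in at least an $a/(2n)$ fraction of them. Add $i$ to $T$. The set $X_T$ stays nonempty, those terms vanish, and no term becomes long. After at most $\ell$ steps there are no long terms. This proves the claim.

The learner tries every $T$ with $|T|\le\ell$ until FIT succeeds on a nonempty $X_T$. It appends the rule "if $T\subseteq\omega$, use this majority" to a decision list, deletes $X_T$, and repeats. No set $T$ is used twice. So after at most $(2n+1)^\ell=\exp(\tilde O(n^{3/10}))$ rules, the list is consistent with the whole sample. Unmatched inputs receive the label $0$.

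**Generalization.** There are at most $2^{O(n\log n)}$ functions $M_B\mathbf 1_Z$ over all possible windows, whatever the sample. The polynomials lie in a fixed space of dimension $\exp(\tilde O(n^{3/10}))$. By Sauer's lemma, the weak classifiers realize at most $\exp(E\log N)$ labellings of any $2N$ points, where $E=\exp(\tilde O(n^{3/10}))$.

A final hypothesis consists of $\exp(\tilde O(n^{3/10}))$ rules, each with $O(t^2\log N)$ weak classifiers. After enlarging $E$, these hypotheses realize at most $\exp(E\log^2N)$ labellings.

By the double-sampling bound [5], with probability $1-\delta$ every consistent hypothesis in this class has error at most $\alpha$, provided that

$$N\ge\frac C\alpha\big(E\log^2N+\log(1/\delta)\big)$$

for an absolute constant $C$. This holds for some $N=\exp(\tilde O(n^{3/10}))\,\mathrm{poly}(1/\alpha,\log(1/\delta))$, and the running time has the same form. ∎

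## References

[1] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

[2] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *SODA*, 2012.

[3] C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[4] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 42, 1992.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[6] R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. In *RANDOM*, 2015.

[7] N. Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. *Information Processing Letters*, 59, 1996.

[8] I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. In *COLT*, 2025.

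[9] Y. Freund and R. Schapire. Game theory, on-line prediction and boosting. In *COLT*, 1996.

[10] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[11] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion–exclusion: exact and approximate. *Combinatorica*, 16, 1996.

[12] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.

[13] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

[14] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. In *STOC*, 2001.

[15] N. Linial and N. Nisan. Approximate inclusion–exclusion. *Combinatorica*, 10, 1990.

[16] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[17] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67, 2003.

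[18] A. Razborov and A. Sherstov. The sign-rank of AC⁰. *SIAM Journal on Computing*, 39, 2010.

[19] R. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.

[20] S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

[21] A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

[22] P. F. Shustin and H. Avron. Gauss–Legendre features for Gaussian process regression. arXiv:2101.01137, 2021.

[23] R. Vershynin. *High-Dimensional Probability*, Section 8.3. Cambridge University Press, 2018.

[24] J. Yang, V. Sindhwani, Q. Fan, H. Avron, and M. Mahoney. Random Laplace feature maps for semigroup kernels on histograms. In *CVPR*, 2014.
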